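# Without 0^#, a Banach Space in Which No Convex Body Is the Closed Convex Hull of Its Extreme Points

Claude

*Autonomous unpublished manuscript*

## INTRODUCTION

The starting point of this paper is a Krein–Milman theorem without compactness, due to Georgiev [4]. Using his strong Drop theorem, he showed that in any Banach space a given nonzero functional strongly exposes almost every closed, convex, bounded set, in the sense of Baire category [4, Corollary 4.4]. When the dual is separable, he deduced that almost every such set is the closed convex hull of its strongly exposed points, and that its support function is generically Fréchet differentiable [4, Theorems 4.7 and 4.8]. Extensions to spaces with the Mazur intersection property were obtained in [5, 6].

Some assumption on the space is needed, at least under the continuum hypothesis. Kunen's space (see [11]) is nonseparable and weakly hereditarily Lindelöf, so the denting points of each of its closed, convex, bounded subsets form a separable set. We refer to [9] for its renormings and to [10, 13] for related examples. These examples do not settle the question for *extreme* points. A space without uncountable biorthogonal systems has an equivalent strictly convex norm, and every point of the new unit sphere is extreme.

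Thus the weakest form of the question remains: does every Banach space contain even one convex body which is the closed convex hull of its extreme points? We prove the following.

*If $0^\#$ does not exist, then there are a cardinal $\lambda$ and a Banach space of density $\lambda^+$ in which every closed convex set has at most $\lambda$ extreme points. In particular, no equivalent unit ball is the closed convex hull of its extreme points.*

The existence of $0^\#$ is a large cardinal hypothesis. Our assumption holds in the constructible universe $L$ and in all its set-forcing extensions, whatever the status of the continuum hypothesis or Martin's axiom. In $L$ the density can be $\aleph_2$, and in ZFC it cannot be smaller. We know of no earlier example, even a consistent one. We do not know whether ZFC alone provides one.

In the same space, the conclusions of [4] quoted above fail on a dense open family of convex sets. They fail even if strongly exposed points are replaced by extreme points, and Fréchet by Gâteaux differentiability.

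Several ingredients come from earlier work. Coherent families like those of Section 2 are the level sets of Todorcevic's subadditive functions [16]. Recursion along a square sequence with a built-in diamond is a method for constructing Souslin trees [1, 2]; see [8] for other constructions at successors of singular cardinals. Shelah [13] and López-Abad and Todorcevic [10] impose approximate linear relations on finitely many isomorphic configurations of vectors. Extremality is not contradicted by approximate relations. We therefore use infinitely many exact copies of a vector, with one change of sign, to obtain an exact midpoint.

Section 1 contains the statements. The space is constructed in Sections 2 and 3, and Section 4 gives the applications.

## 1. The Statements

Banach spaces are real, and $\operatorname{dens}E$ is the density character of $E$. A *convex body* is a closed convex set with nonempty interior. As in [4], $\mathcal V$ is the space of nonempty, closed, convex, bounded subsets of $E$ with the Hausdorff metric, and $\sigma_X(f)=\sup f(X)$ for $X\in\mathcal V$, $f\in E^*$.

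An ordinal is identified with the set of its predecessors. For a set $C$ of ordinals, $\operatorname{otp}C$ is its order type and $\operatorname{acc}C=\{\alpha\in C:\sup(C\cap\alpha)=\alpha>0\}$. "Club" means closed and unbounded.

For an uncountable cardinal $\lambda$, Gray's principle *square with built-in diamond*, denoted here by $\mathrm{SD}_\lambda$, asserts that there are sets $C_\beta,Z_\beta\subset\beta$, indexed by the nonzero limit ordinals $\beta<\lambda^+$, such that:

1. $C_\beta$ is club in $\beta$ and $\operatorname{otp}C_\beta\le\lambda$;
2. if $\alpha\in\operatorname{acc}C_\beta$, then $C_\alpha=C_\beta\cap\alpha$ and $Z_\alpha=Z_\beta\cap\alpha$;
3. for every $Z\subset\lambda^+$ and every club $D\subset\lambda^+$ there is $\delta$ with $\operatorname{otp}C_\delta=\lambda$, $\operatorname{acc}C_\delta\subset D$ and $Z_\delta=Z\cap\delta$.

Call $\lambda$ *suitable* if it has uncountable cofinality, $\mathrm{SD}_\lambda$ holds, and either $\lambda$ is a singular strong limit cardinal, or $\lambda$ is regular and Jensen's $\diamondsuit_\lambda$ holds. Suitable cardinals are provided by the following known results.

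(a) If $\lambda$ is singular, $\square_\lambda$ holds and $2^\lambda=\lambda^+$, then $\mathrm{SD}_\lambda$ holds (Rinot [12], together with Shelah [14]). If $0^\#$ does not exist, Jensen's covering theorem gives $\square_\lambda$ and $2^\lambda=\lambda^+$ for every singular strong limit $\lambda$ (see [3]). In that case $\beth_{\omega_1}$ is suitable.

(b) If $V=L$, then GCH holds, $\diamondsuit_\lambda$ holds for every regular uncountable $\lambda$ (see [3]), and $\mathrm{SD}_\lambda$ holds for every uncountable $\lambda$ [1]. In that case every cardinal of uncountable cofinality is suitable.

**Theorem 1.1.** *Let $\lambda$ be suitable. There is a Banach space $E$ of density $\lambda^+$ in which every closed convex set has at most $\lambda$ extreme points.*

**Theorem 1.2.** *Let $\lambda$ be suitable. The space $E$ of Theorem 1.1 can be chosen with the following further properties.*

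1. *The extreme points of any closed convex set lie in a closed hyperplane. Hence no convex body is the closed convex hull of its extreme points.*
2. *For every $X\in\mathcal V$, the function $\sigma_X$ has at most $\lambda$ different Gâteaux derivatives. If $X$ is a body, there is a nonempty open subset of $E^*$ at no point of which $\sigma_X$ is Gâteaux differentiable.*
3. *There is no biorthogonal system in $E$ of cardinality $\operatorname{dens}E$.*

**Corollary 1.3.** *If $0^\#$ does not exist, there is a Banach space in which no equivalent unit ball is the closed convex hull of its extreme points. If $V=L$, there is such a space of density $\lambda^+$ for every $\lambda$ of uncountable cofinality, in particular one of density $\aleph_2$.*

The next assertion, which uses known renorming ideas and no additional axioms, shows that $\aleph_2$ is optimal.

**Proposition 1.4.** *If $\operatorname{dens}E\le\aleph_1$, or $\operatorname{dens}E$ is a strong limit cardinal, then some equivalent unit ball of $E$ is the closed convex hull of its exposed points.*

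Under $V=L$ these statements decide all densities except the successors of singular cardinals of countable cofinality. We leave that case open.

## 2. The Coherent Families

Fix a suitable $\lambda$, and put $\kappa=\lambda^+$ and $\chi=\operatorname{cf}\lambda$. In both cases of the definition, $2^\theta\le\lambda$ for every cardinal $\theta<\lambda$. The letters $i,j$ denote ordinals below $\chi$.

We choose a strictly increasing continuous sequence $(\lambda_j)_{j<\chi}$, cofinal in $\lambda$, with $\lambda_0=0$.

- If $\lambda$ is regular, let $\lambda_j=\omega\cdot j$. Call a set *$j$-small* if its cardinality is less than $\lambda$.
- If $\lambda$ is singular, choose cardinals with $\lambda_{j+1}\ge2^{\lambda_j+\aleph_0}$. Call a set *$j$-small* if its cardinality is at most $\lambda_j+\aleph_0$.

In both cases the sets $\omega$, $j$ and $\lambda_j$ are $j$-small, and the union of a $j$-small family of $j$-small sets is $j$-small. The *level* of $\nu<\lambda$ is the $j$ with $\lambda_j\le\nu<\lambda_{j+1}$. A successor ordinal has the same level as its predecessor.

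If $F$ is a set of ordinals and $y$ is a function into $\mathbb R^{\mathbb N}$ whose domain contains $F$, the *code of $y$ on $F$* is the composition of $y$ with the increasing enumeration of $F$.

**Lemma 2.1.** *There are functions $c_\nu$, indexed by the successor ordinals $\nu<\lambda$, with the following property. Let a set $A$ of $\lambda$ ordinals be the union of an increasing continuous sequence of $j$-small sets $F_j$, $j<\chi$, and let $y:A\to\mathbb R^{\mathbb N}$. Then for arbitrarily large $j$ the code of $y$ on $F_j$ equals $c_\nu$ for some successor $\nu$ of level $j$.*

**Proof.** If $\lambda$ is singular, there are at most $\lambda_{j+1}$ functions from $j$-small ordinals into $\mathbb R^{\mathbb N}$. List them all by the successor ordinals of level $j$.

If $\lambda$ is regular, identify $\mathbb R^{\mathbb N}$ with a subset of $\lambda$. Given $A$, $(F_j)$ and $y$, take a bijection $h:\lambda\to A$. For club many $j$ we have $h[j]=F_j$, and $y\circ h$ maps $j$ into $j$. For such $j$, the code of $y$ on $F_j$ is determined by the restrictions to $j$ of two relations on $\lambda$: the graph of $y\circ h$ and the ordering induced by $h$. A fixed $\diamondsuit_\lambda$-sequence guesses these restrictions for stationarily many $j$. So let $c_{\lambda_j+1}$ be the code determined by the $j$th guess, whenever it determines one, and choose the other $c_\nu$ arbitrarily. ∎

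Let $e_\xi$, $\xi<\lambda$, be the unit vectors of $\ell_1(\lambda)$. For $\eta<\lambda$ put
$$\Sigma(\eta)=\{0\}\cup\{\pm e_\xi:\eta\le\xi<\lambda\}.$$
For $\beta<\kappa$ and $j<\chi$ we shall construct sets $F_j(\beta)$ and maps $\pi_j^\beta:F_{j+1}(\beta)\to\Sigma(0)$ with the following properties. Inclusion between maps means extension.

**(A)** $F_j(\beta)$ is $j$-small and contains $\beta$. The sequence $(F_j(\beta))_{j<\chi}$ is increasing and continuous, with union $[0,\beta]$.

**(B)** If $\alpha\in F_j(\beta)$, then $F_j(\alpha)=F_j(\beta)\cap[0,\alpha]$ and $\pi_j^\alpha\subset\pi_j^\beta$.

**(C)** Let $\alpha\in F_{j+1}(\beta)$ and $\eta=\operatorname{otp}(F_j(\beta)\cap\alpha)$. Then $\pi_j^\beta(\alpha)\in\Sigma(\eta)$. If $\alpha\in F_j(\beta)$, then $\pi_j^\beta(\alpha)=e_\eta$.

The map $\pi_j^\beta$ is a rule for extending functions from $F_j(\beta)$ to $F_{j+1}(\beta)$. The value $\pm e_\xi$ means "copy, with this sign, the value at the $\xi$th point of $F_j(\beta)$". We allow $\xi\ge\operatorname{otp}F_j(\beta)$. By (B), such an instruction is inherited by later ordinals, for which the $\xi$th point may exist.

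A finite or infinite sequence $\beta_0<\beta_1<\cdots$ is a *$j$-string* if $\beta_{n-1}\in F_{j+1}(\beta_n)$ for $n\ge1$, and the maps $\pi_n=\pi_j^{\beta_n}$, extended by zero outside their domains, satisfy
$$\pi_1=\pi_0\ \text{ on }F_{j+1}(\beta_0),\qquad \pi_n=2\pi_0-\pi_1\ \text{ on }F_{j+1}(\beta_{n-1})\quad(n\ge2).\tag{1}$$
The empty sequence is allowed.

**Proposition 2.2.** *There are sets and maps satisfying (A)–(C) and the following condition.*

**(P)** *For any sets $B_\nu\subset\kappa$, indexed by the successor ordinals $\nu<\lambda$, there is $\delta<\kappa$ with this property: if $\nu$ has level $j$ and $\delta\in F_j(\beta)$ for some $\beta\in B_\nu$, then $B_\nu$ contains an infinite $j$-string.*

**Proof.** (a) *Preliminaries.* For a nonzero limit ordinal $\beta$ let $\nu(\beta)=\operatorname{otp}(\operatorname{acc}C_\beta)$. If $\nu(\beta)<\lambda$, let $\ell(\beta)$ be the level of $\nu(\beta)$. As $\alpha$ runs through $\operatorname{acc}C_\beta$, the ordinal $\nu(\alpha)$ runs increasingly through all ordinals below $\nu(\beta)$.

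We use recursion on $\beta$, maintaining one more condition:

**(D)** If $\alpha\in\operatorname{acc}C_\beta$ and $j=\ell(\alpha)$, then
$$\alpha\in F_{j+1}(\beta),\qquad F_j(\alpha)\cap\alpha=F_j(\beta)\cap\beta,\qquad \pi_j^\alpha\subset\pi_j^\beta.$$

Suppose that everything is defined below $\beta$. Call $G\subset\beta$ *$j$-closed* if $G\cap[0,\gamma]=F_j(\gamma)$ for all $\gamma\in G$. Suppose that $H\subset\beta$, and that $\gamma\in F_j(\gamma')$ whenever $\gamma<\gamma'$ are in $H$. Then (B) shows that $\bigcup_{\gamma\in H}F_i(\gamma)$ is $i$-closed for every $i\ge j$. Also, for a limit $j$, the union of an increasing sequence of $i$-closed sets $G_i$, $i<j$, is $j$-closed, by continuity in (A).

We shall choose an increasing continuous sequence of $j$-small, $j$-closed sets $G_j$ with union $\beta$, and put $F_j(\beta)=G_j\cup\{\beta\}$.

Say that a map $s_j$ on a subset of $G_{j+1}$ *fits* if it extends $\pi_j^\gamma$ for every $\gamma\in G_j$, and
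$$s_j(\alpha)\in\Sigma(\operatorname{otp}(G_j\cap\alpha))\qquad(\alpha\in\operatorname{dom}s_j).$$
Given such a map, define $\pi_j^\beta$ by extending it by zero to $G_{j+1}$ and giving it the value $e_{\operatorname{otp}G_j}$ at $\beta$. Then (A)–(C) hold at $\beta$. The *default map* $\bigcup_{\gamma\in G_j}\pi_j^\gamma$ always fits.

For $\beta=0$ take $G_j=\emptyset$, and for $\beta=\alpha+1$ take $G_j=F_j(\alpha)$. In both cases use the default maps.

(b) *The limit stage.* Let $A=\operatorname{acc}C_\beta$ and $A_j=\{\alpha\in A:\ell(\alpha)=j\}$. There is $J\le\chi$ such that $A_j\ne\emptyset$ exactly when $j<J$.

*Step 1: the inherited part.* Put $G_0=\emptyset$ and
$$G_{j+1}=\bigcup_{\alpha\in A_j}F_{j+1}(\alpha),\qquad s_j=\bigcup_{\alpha\in A_j}\pi_j^\alpha\qquad(j<J).\tag{2}$$
At limit indices $j\le J$, $j<\chi$, let $G_j=\bigcup_{i<j}G_i$. By (D) at the points of $A$, the set $G_{j+1}$ is $(j+1)$-closed and $s_j$ is a map. Since $|A_j|\le|\lambda_{j+1}|$, the set $G_{j+1}$ is $(j+1)$-small. Moreover,
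$$F_j(\alpha)\cap\alpha=G_j\qquad(\alpha\in A_j).\tag{3}$$
Indeed, at stage $\alpha$ the same formulas were applied to the same sets $A_i$, $i<j$, and Step 2 below could alter only the set with index $j+1$. It follows from (3) that the sets $G_j$ increase. By (3), and by (B) and (C) at the points of $A_j$, the map $s_j$ fits.

If $J=\chi$, then $A$ is cofinal in $\beta$. Each $\alpha\in A$ belongs to $G_i$ for all large $i$, and then $F_i(\alpha)\subset G_i$. Hence $\bigcup_iG_i=\beta$ and the stage is complete. Assume from now on that $J<\chi$.

*Step 2: preparing to prolong a string.* This step is taken only if $\nu=\nu(\beta)$ is a successor. Let $\alpha=\max A$ and $j=\ell(\alpha)=\ell(\beta)$. Then $J=j+1$, $G_J=F_{j+1}(\alpha)$ and $s_j=\pi_j^\alpha$.

Say that a $j$-string is *over $\alpha$* if each of its terms $\gamma$ satisfies
$$\alpha<\gamma,\qquad \alpha\in F_{j+1}(\gamma),\qquad F_j(\alpha)\cap\alpha\subset F_j(\gamma),\qquad \pi_j^\alpha\subset\pi_j^\gamma.\tag{4}$$
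Let $B=\{\gamma<\beta:\lambda\cdot\gamma+\nu\in Z_\beta\}$, with ordinal arithmetic. If possible, choose a finite $j$-string $\beta_0,\dots,\beta_{m-1}$ over $\alpha$ in $B$ which cannot be prolonged to a longer such string in $B$.

If there is none, or if $m=0$, change nothing. Otherwise replace $G_J$ by $F_{j+1}(\beta_{m-1})$. Replace $s_j$ by $\pi_0$ if $m=1$, and by the restriction of $2\pi_0-\pi_1$ to the new $G_J$ if $m\ge2$.

By (4), the new $G_J$ contains the old one. By (1), the new $s_j$ equals $\pi_0$ on $F_{j+1}(\beta_0)$, so it extends $\pi_j^\alpha$. At a point $\zeta>\alpha$ its value is $\pi_0(\zeta)$, $-\pi_1(\zeta)$ or $0$. This value lies in $\Sigma(\operatorname{otp}G_j)$ by (C), because $G_j\subset F_j(\beta_n)\cap\zeta$ by (3) and (4). Thus the new map fits.

*Step 3: the remaining indices.* If $G_J$ is cofinal in $\beta$, put
$$G_i=\bigcup_{\gamma\in G_J}F_i(\gamma)\qquad(i>J).\tag{5}$$
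Otherwise $A\subset G_J$ is bounded in $\beta$. Then $\operatorname{cf}\beta=\omega$, and $G_J$ is empty or has a largest element. Choose $\gamma_0<\gamma_1<\cdots$ cofinal in $\beta$, with $\gamma_0=\max G_J$ if $G_J\neq\emptyset$. Since $\chi$ is regular and uncountable, there is $I$ with $J\le I<\chi$ and $\gamma_n\in F_I(\gamma_{n+1})$ for all $n$. Use (5) for $J<i\le I$, and put $G_i=\bigcup_nF_i(\gamma_n)$ for $i>I$.

In either case the sequence is increasing and continuous, has union $\beta$, and consists of $i$-small, $i$-closed sets. Use the default maps for $i\ge J$.

Condition (D) follows from (2) and (3), since Step 2 only extends $G_J$ and $s_j$. This completes the recursion.

(c) *Verification of (P).* Given the sets $B_\nu$, let $Z$ consist of all $\lambda\cdot\gamma+\nu$ with $\gamma\in B_\nu$. As $\kappa$ is regular and greater than $\lambda$, there is a club $D$ of ordinals $\varepsilon$ such that $\lambda\cdot\varepsilon=\varepsilon$ and the following holds: whenever $\alpha<\varepsilon$, $\nu$ is a successor of level $j$, and a finite $j$-string over $\alpha$ in $B_\nu\cap\varepsilon$ can be prolonged over $\alpha$ by a point of $B_\nu$, it can be so prolonged by a point of $B_\nu\cap\varepsilon$. Let $\delta$ be given by $\mathrm{SD}_\lambda$ for $Z$ and $D$. Then $\nu(\delta)=\lambda$.

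Let $\nu$ be a successor of level $j$, let $\beta\in B_\nu$, and let $\delta\in F_j(\beta)$. Suppose that $B_\nu$ contains no infinite $j$-string. Take $\varepsilon\in\operatorname{acc}C_\delta$ with $\nu(\varepsilon)=\nu$, and let $\alpha=\max\operatorname{acc}C_\varepsilon$.

Since $\varepsilon\in D$ and $Z_\varepsilon=Z\cap\varepsilon$, the set $B$ used at stage $\varepsilon$ was $B_\nu\cap\varepsilon$. It contains no infinite $j$-string, so Step 2 did choose a finite string over $\alpha$ with no prolongation in $B$. By (D) and (B),
$$F_j(\alpha)\cap\alpha=F_j(\delta)\cap\delta\subset F_j(\beta),\qquad F_{j+1}(\varepsilon)\subset F_{j+1}(\beta),\qquad \pi_j^\alpha\subset\pi_j^\varepsilon\subset\pi_j^\delta\subset\pi_j^\beta.$$
Thus $\beta$ satisfies (4), the set $F_{j+1}(\beta)$ contains the chosen string, and $\pi_j^\beta$ extends the map $s_j$ produced in Step 2. By (1), $\beta$ prolongs the string over $\alpha$. Since $\varepsilon\in D$, some point of $B_\nu\cap\varepsilon$ does so too, a contradiction. ∎

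## 3. The Space

For $x\in\ell_\infty(\kappa)$ define $t_j^\beta(x)\in\ell_\infty(\lambda)$ by listing the values of $x$ on $F_j(\beta)$ in the order of their arguments and continuing with zeros. Let $E_j(\beta)$ be the space of those $x\in\ell_\infty(\kappa)$ which vanish above $\beta$ and satisfy
$$x(\alpha)=\langle t_i^\beta(x),\pi_i^\beta(\alpha)\rangle\qquad\text{for all }i\ge j\text{ and }\alpha\in F_{i+1}(\beta).\tag{6}$$
Put
$$E=\bigcup\{E_j(\beta):j<\chi,\ \beta<\kappa\},$$
with the supremum norm.

**Lemma 3.1.**

1. *Restriction to $F_j(\beta)$ is a linear isometry of $E_j(\beta)$ onto $\ell_\infty(F_j(\beta))$.*
2. *If $i\le j$ and $\alpha\in F_j(\beta)$, then $E_i(\alpha)\subset E_j(\beta)$.*
3. *If $S\subset E$ is countable, then for every sufficiently large $\beta$ there is $j$ with $S\subset E_j(\beta)$.*
4. *$E$ is a Banach space of density $\kappa$.*

**Proof.** (1) By (C), equation (6) is an identity when $\alpha\in F_i(\beta)$. For the other $\alpha\in F_{i+1}(\beta)$ it prescribes $x(\alpha)$ to be $0$ or $\pm x(\gamma)$ for a certain $\gamma\in F_i(\beta)$. By induction on $i$, using (A), every bounded function on $F_j(\beta)$ has exactly one extension in $E_j(\beta)$, and this extension has the same norm.

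(2) Let $x\in E_i(\alpha)$ and $j\le k<\chi$. By (B), $t_k^\beta(x)=t_k^\alpha(x)$. Let $\zeta\in F_{k+1}(\beta)$. If $\zeta\le\alpha$, equation (6) at $\zeta$ is the same for $\beta$ as for $\alpha$. If $\zeta>\alpha$, then $x(\zeta)=0$, and $\pi_k^\beta(\zeta)\in\Sigma(\operatorname{otp}F_k(\alpha))$ by (C). So the right side of (6) is also zero.

(3) This follows from (2) and (A), since $\kappa$ and $\chi$ are regular and uncountable.

(4) By (1) and (3), $E$ is a closed linear subspace of $\ell_\infty(\kappa)$. Each $E_j(\beta)$ has at most $\lambda$ elements, so $|E|\le\kappa$. Choose $x_\beta\in E_0(\beta)$ with $x_\beta(\beta)=1$. Then $\|x_\beta-x_\alpha\|\ge1$ for $\alpha<\beta$. ∎

The next proposition is the property of $E$ from which all the others follow. It is stated for sequences so that it applies to weak\* limits as well.

**Proposition 3.2.** *For each $\xi<\kappa$ let $(y_\xi^k)_{k\in\mathbb N}$ be a sequence in $E$. There are $\xi_0<\xi_1<\cdots$ such that, for all $k$ and all $m\ge1$,*
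$$\Big\|\frac1m\sum_{n=2}^{m+1}y_{\xi_n}^k-\big(2y_{\xi_0}^k-y_{\xi_1}^k\big)\Big\|\le\frac{\|y_{\xi_0}^k\|}{m}.\tag{7}$$

**Proof.** Regard $y_\xi=(y^k_\xi)_k$ as a function from $\kappa$ into $\mathbb R^{\mathbb N}$. By Lemma 3.1(3), choose strictly increasing ordinals $\beta(\xi)\ge\lambda$ and indices $j(\xi)$ such that $y_\xi^k\in E_{j(\xi)}(\beta(\xi))$ for all $k$. For a successor $\nu$ of level $j$ put
$$B_\nu=\{\beta(\xi):j(\xi)\le j\text{ and the code of }y_\xi\text{ on }F_j(\beta(\xi))\text{ is }c_\nu\}.$$
Let $\delta$ be given by (P), and take $\xi$ with $\beta(\xi)>\delta$. For all large $j$ we have $j\ge j(\xi)$ and $\delta\in F_j(\beta(\xi))$. By Lemma 2.1, for one such $j$ there is a successor $\nu$ of level $j$ with $\beta(\xi)\in B_\nu$. Hence $B_\nu$ contains an infinite $j$-string $\beta_n=\beta(\xi_n)$.

Fix $k$ and $m$, and write $x_n=y_{\xi_n}^k\in E_j(\beta_n)$. The codes agree, so $t=t_j^{\beta_n}(x_n)$ does not depend on $n$. By Lemma 3.1(1), $\|x_n\|=\|t\|=\|x_0\|$.

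Let $G=F_{j+1}(\beta_{m+1})$. For $n\le m+1$ we have $G\cap[0,\beta_n]=F_{j+1}(\beta_n)$, so (6) gives
$$x_n(\alpha)=\langle t,\pi_n(\alpha)\rangle\qquad(\alpha\in G),$$
both sides being zero when $\alpha>\beta_n$.

For $2\le n\le m+1$ put $z_n=x_n-2x_0+x_1$. By (1), $z_n$ vanishes on $G\cap[0,\beta_{n-1}]$. It vanishes above $\beta_n$, and equals $x_n$ on $(\beta_{n-1},\beta_n]$. The restrictions of the $z_n$ to $G$ therefore have disjoint supports, and
$$\sup_{\alpha\in G}\Big|\sum_{n=2}^{m+1}z_n(\alpha)\Big|\le\|x_0\|.$$
By Lemma 3.1(2), the sum belongs to $E_{j+1}(\beta_{m+1})$. By Lemma 3.1(1), the supremum above is its norm. Dividing by $m$ gives (7). ∎

## 4. Applications to Convex Sets and Support Functions

**Proof of Theorem 1.1.** Let $E$ be the space of Section 3. Suppose that a closed convex set $X\subset E$ has distinct extreme points $y_\xi$, $\xi<\kappa$. Apply Proposition 3.2 to the corresponding constant sequences. The averages in (7) lie in $X$, so $2y_{\xi_0}-y_{\xi_1}\in X$. Then $y_{\xi_0}$ is the midpoint of this point and of $y_{\xi_1}\ne y_{\xi_0}$, a contradiction. ∎

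**Proof of Theorem 1.2.** Each element of $E$ vanishes above some ordinal. Hence any set of at most $\lambda$ elements is annihilated by an evaluation $x\mapsto x(\beta)$, and this is a nonzero functional on $E$. Together with Theorem 1.1, this proves (1).

(2) Let $\tilde X$ be the weak\* closure of $X$ in $E^{**}$. The subdifferential of $\sigma_X$ at $f$ is
$$\{z\in\tilde X:z(f)=\sigma_X(f)\}.$$
If $\sigma_X$ has Gâteaux derivative $z$ at $f$, this set is $\{z\}$. So $z$ is an extreme point of $\tilde X$. By weak\* compactness, every sequence in $X$ which is maximizing for $f$ converges weak\* to $z$.

Suppose that there are distinct derivatives $z_\xi$, $\xi<\kappa$, and choose such a sequence $(y_\xi^k)_k$ for each. Apply Proposition 3.2. Since $X$ is bounded, we may let $k\to\infty$ in (7), using weak\* lower semicontinuity of the norm, and then let $m\to\infty$. We obtain $2z_{\xi_0}-z_{\xi_1}\in\tilde X$, contrary to the extremality of $z_{\xi_0}$.

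Thus the set $W$ of derivatives has cardinality at most $\lambda$. Each of its elements is the weak\* limit of a sequence from $E$, so there is a nonzero $e\in E^*$ with $z(e)=0$ for all $z\in W$.

Suppose that the points of Gâteaux differentiability are dense in $E^*$. The continuous functions $\sigma_X$ and $f\mapsto\sup_{z\in W}z(f)$ agree at these points, and hence everywhere. Then $\sigma_X(e)=\sigma_X(-e)=0$, so $X\subset\ker e$ and $X$ is not a body.

(3) Suppose that $(y_\xi,f_\xi)_{\xi<\kappa}$ is biorthogonal. Apply Proposition 3.2 to the constant sequences. The functional $f_{\xi_0}$ takes the value $-2$ on the vector in (7) for every $m$, which is impossible. ∎

Corollary 1.3 now follows from facts (a) and (b) of Section 1.

The bodies form a dense open subset of $\mathcal V$. For density, add a small ball to a given set and take the closure. For openness, suppose that $X$ contains a ball of radius $r$ and that $X'$ is within Hausdorff distance $r/2$ of $X$. Comparison of support functions shows that $X'$ contains the concentric ball of radius $r/2$. Thus, in our space, assertions (1) and (2) of Theorem 1.2 apply to almost all sets. Each single nonzero functional still strongly exposes almost all sets, by [4, Corollary 4.4]. It is the interchange of the two quantifiers that fails.

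By Theorem 1.2(3), the assertion that every Banach space has a biorthogonal system of cardinality equal to its density implies that $0^\#$ exists (finite-dimensional spaces being disregarded). For comparison, Todorcevic [15] proved this assertion for density $\aleph_1$ under Martin's Maximum.

It remains to prove the lower bound. The second half of the argument is a variant of the renorming of Godun and Troyanski [7].

**Proof of Proposition 1.4.** Let $\mu$ be the least cardinality of a subset of $E^*$ separating the points of $E$. If $\mu\le\aleph_0$, take a separating sequence $(f_n)$ in the dual unit ball. The norm $(\|x\|^2+\sum_n2^{-n}f_n(x)^2)^{1/2}$ is strictly convex, so all points of its unit sphere are exposed.

Let $\mu$ be uncountable. Since $\mu\le\operatorname{dens}E\le2^\mu$, the hypothesis gives $\mu=\operatorname{dens}E$. Choose nonzero vectors $y_\alpha$, $\alpha<\mu$, dense in the ball of radius $1/8$ about $0$.

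We construct a biorthogonal system $(x_\alpha,f_\alpha)_{\alpha<\mu}$ with $\|x_\alpha\|=1$, $\|f_\alpha\|\le2$ and $f_\alpha(y_\alpha)=0$. At step $\alpha$, let $Y$ be the closed span of $y_\alpha$ and the earlier $x_\xi$. Take a set of fewer than $\mu$ unit functionals which is $1$-norming for $Y$. Some unit vector $x_\alpha$ is annihilated by these functionals and by the earlier $f_\xi$. For $y\in Y$,
$$\|x_\alpha+y\|\ge\max\{\|y\|,1-\|y\|\}\ge\tfrac12,$$
so the Hahn–Banach theorem supplies $f_\alpha$.

Let $S=\{\pm x_\alpha\pm y_\alpha:\alpha<\mu\}$, with all four choices of signs. Its closed convex hull $X$ is bounded and symmetric and contains every $y_\alpha$. So $X$ is an equivalent unit ball.

Let $w=x_\alpha+sy_\alpha$, where $s=\pm1$. Choose $h\in E^*$ with $\|h\|\le1/9$ and $h(sy_\alpha)>0$, and put $g=f_\alpha+h$. Then $g(w)\ge7/8$ and $g(x_\alpha-sy_\alpha)<g(w)$, while $g\le3/8$ at all other points of $S$. Hence $g\le g(w)-\eta$ on $S\setminus\{w\}$ for some $\eta>0$. Taking convex combinations and limits, we get
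$$\|w-x\|\le\eta^{-1}\operatorname{diam}(S)\,\big(g(w)-g(x)\big)\qquad(x\in X).$$
Thus $w$ is an exposed point of $X$. By symmetry, so is every point of $S$. ∎

## REFERENCES

1. U. Abraham, S. Shelah, and R. M. Solovay, Squares with diamonds and Souslin trees with special squares, *Fund. Math.* **127** (1987), 133–162.
2. A. M. Brodsky and A. Rinot, A microscopic approach to Souslin-tree constructions, Part I, *Ann. Pure Appl. Logic* **168** (2017), 1949–2007.
3. K. J. Devlin, "Constructibility," Springer, Berlin, 1984.
4. P. G. Georgiev, The strong Ekeland variational principle, the strong drop theorem and applications, *J. Math. Anal. Appl.* **131** (1988), 1–21.
5. P. G. Georgiev, Mazur's intersection property and a Krein–Milman type theorem for almost all closed, convex and bounded subsets of a Banach space, *Proc. Amer. Math. Soc.* **104** (1988), 157–164.
6. P. G. Georgiev, A. S. Granero, M. Jiménez Sevilla, and J. P. Moreno, Mazur intersection properties and differentiability of convex functions in Banach spaces, *J. London Math. Soc.* **61** (2000), 531–542.
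7. B. V. Godun and S. L. Troyanski, Renorming Banach spaces with fundamental biorthogonal system, *Contemp. Math.* **144** (1993), 119–126.
8. R. Grossberg, Models with second order properties in successors of singulars, *J. Symbolic Logic* **54** (1989), 122–137.
9. M. Jiménez Sevilla and J. P. Moreno, Renorming Banach spaces with the Mazur intersection property, *J. Funct. Anal.* **144** (1997), 486–504.
10. J. López-Abad and S. Todorcevic, Generic Banach spaces and generic simplexes, *J. Funct. Anal.* **261** (2011), 300–386.
11. S. Negrepontis, Banach spaces and topology, *in* "Handbook of Set-Theoretic Topology," pp. 1045–1142, North-Holland, Amsterdam, 1984.
12. A. Rinot, Putting a diamond inside the square, *Bull. London Math. Soc.* **47** (2015), 436–442.
13. S. Shelah, Uncountable constructions for B.A., e.c. groups and Banach spaces, *Israel J. Math.* **51** (1985), 273–297.
14. S. Shelah, Diamonds, *Proc. Amer. Math. Soc.* **138** (2010), 2151–2161.
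15. S. Todorcevic, Biorthogonal systems and quotient spaces via Baire category methods, *Math. Ann.* **335** (2006), 687–715.
16. S. Todorcevic, "Walks on Ordinals and Their Characteristics," Birkhäuser, Basel, 2007.
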